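# Cross-layer Tracking of the True AC-OPF Solution under Slow Load Variation: Estimation, Probing and Fundamental Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Picallo, Liao-McPherson, Bolognani and Dörfler proposed a grid controller that interconnects Online Feedback Optimization (OFO), an extended Kalman filter and an online power flow solver. Their guarantee concerns the AC Optimal Power Flow (AC-OPF) solution for the *estimated* loads, and it depends on internal signals of the loop. We bound the distance to the solution for the *true* loads using exogenous signals only. We use single-step power flow updates, and a Slater condition replaces linear independence of the constraints. The result needs observable loads, a good initial estimate, and small variation and noise. It is exponential near a regular solution and, with a damped step, holds from every initial set-point if the stationary point is unique. We then allow unobservable loads. Suppose that the input derivatives of the measurements up to order $k$ determine the optimizer. Under rank conditions, and with a small but persistent forecast error, probing gives a tracking error $O(\epsilon^{1/(k+1)})$, where $\epsilon$ bounds variation and noise. Near a regular operating point with constant ranks, the least such $k$ gives the best exponent attainable by any deterministic causal controller.

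**Index Terms:** AC optimal power flow, feedback optimization, grid probing, input-to-state stability, pseudo-measurements

## I. Introduction

Inverters, flexible loads and fast communication allow a distribution grid to be re-dispatched every second. Metering has not kept pace, and most loads are known only through forecasts. A real-time controller must therefore work out the loads, the power flow and the optimal set-points simultaneously, while all three are moving.

Online Feedback Optimization (OFO) handles the last task by running an algorithm for the AC Optimal Power Flow (AC-OPF) in closed loop with the grid [2], [3]. Guarantees are available for nonconvex output constraints [4], for broad classes of algorithms [5], and for safe gradient flows [6]. They rely on knowing the regulated outputs and their sensitivities, or they carry the errors in these quantities into the bound. The analysis in [6] also uses the linear independence constraint qualification (LICQ) and strict complementarity. Estimators were placed in the loop in [7]–[9], with designs based on a linearized power flow.

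The closest work is that of Picallo *et al.* [1], which keeps the nonlinear model in every layer. Its main theorems bound the distance to the optimizer for the estimated loads. The bound depends on the increments of the estimate and on the power flow error, both of which are generated inside the loop. It assumes LICQ and sufficiently many power flow substeps.

When sensors are scarce, excitation can supply information. It has been used to learn sensitivities [10], to identify loads [11], and to create virtual measurements of output derivatives [12], [13]. In adaptive control it is also known that the right action can sometimes be found without identifying the parameter [14]. To our knowledge, these works do not determine how accurately an AC-OPF solution can be tracked with a given set of sensors.

We make four contributions, all for sufficiently small variation, noise, and initial estimation and power flow errors. First, for observable loads, we prove a local exponential bound for the whole loop around the *true* optimizer. It holds with single-step power flow updates, under a Slater condition and for a Lipschitz optimizer satisfying a second-order condition. Second, when the stationary point is unique, we make the bound global in the set-point by damping the step, and we show that damping is needed. Third, we replace observability of the loads by observability of the optimizer to some order $k$. Under rank conditions the error is then $O(\epsilon^{1/(k+1)})$, and a small persistent forecast error leaves no offset. Fourth, under constant ranks, we prove a matching lower bound for each given grid and all deterministic causal controllers.

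Section II sets up the model and Section III the controller. Section IV contains the guarantees, and Section V computes the optimal exponent for a line feeder. Proofs are in the Appendix.

## II. Power System Model and Operation

We use the model of [1]. The state $x$ collects the bus voltages. The controllable inputs $u$ lie in a compact box $\mathcal U\subset\mathbb R^{n_u}$, and the uncontrolled injections, or loads, $d$ lie in a compact set $\mathcal D\subset\mathbb R^{n_d}$. Norms are Euclidean, and $\|w\|_Q^2=w^TQw$.

### A. Power flow and high-voltage solution

The power flow equations are
$$h(x,u,d)=0.\tag{1}$$
The cost, the grid constraints and the sensors are described by $f(u)$, $\bar g(x)$ and $\bar c(x,u,d)$.

**Assumption 1.** There is a smooth solution map $x=\chi(u,d)$ of (1) on a neighborhood of $\mathcal U\times\mathcal D$. Near its graph, $h,\bar g,\bar c$ are smooth and $\nabla_xh$ is invertible. The cost $f$ is $C^2$.

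We write $g(u,d)=\bar g(\chi(u,d))$ and $c(u,d)=\bar c(\chi(u,d),u,d)$.

### B. AC-OPF and measurements

The exogenous data are $\theta=(d,\underline u,\bar u)\in\Theta=\mathcal D\times\mathcal B$. Here $\mathcal B$ is a compact set of limits with $\emptyset\ne\mathcal U_\theta:=[\underline u,\bar u]\subseteq\mathcal U$. The AC-OPF is
$$\min_{u\in\mathcal U_\theta}f(u)\quad\text{s.t.}\quad g(u,d)\le0.\tag{2}$$
Its *stationary points* are its Karush–Kuhn–Tucker (KKT) points. At time $t$ the controller applies $u_t$ and then receives
$$y_t=c(u_t,d_t)+\nu_t.\tag{3}$$
We measure variation and noise together by
$$\epsilon_t=\|\theta_t-\theta_{t-1}\|+\|\nu_t\|.\tag{4}$$
To leave room for estimation errors, $\mathcal D$ is taken to contain a ball of fixed radius $R_{\mathcal D}>0$ around every $d_t$.

## III. Online Feedback Optimization and Estimation

The first three blocks are those of [1], with zero predicted load drift and an added damping factor.

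### A. Online Feedback Optimization block

Let $B(u)$ be continuous and symmetric, with $B(u)\succeq\eta I$ and $\eta>0$. The search direction is
$$p(u,x,\theta)=\arg\min_{p}\Big\{\nabla f(u)^Tp+\tfrac12p^TB(u)p\ :\ u+p\in\mathcal U_\theta,\ G_x(p)\le0\Big\},\tag{5}$$
where $G_x(p)=\bar g(x)-\nabla_x\bar g\,(\nabla_xh)^{-1}\nabla_uh\,p$, with derivatives taken at $(x,u,d)$. The set-point moves by $\alpha p$, where $\alpha\in(0,1]$. A small $\alpha$ gives a discretized safe gradient flow [6], [15].

### B. Dynamic estimation block

Fix tuning matrices $P_0,\Sigma_\omega,\Sigma_\nu\succ0$. Given a power flow approximation $z_t^{\rm pr}$, the extended Kalman filter is
$$\begin{aligned}
P_t^{-1}&=(P_{t-1}+\Sigma_\omega)^{-1}+H_t^T\Sigma_\nu^{-1}H_t,\qquad K_t=P_tH_t^T\Sigma_\nu^{-1},\\
\hat d_t&=\hat d_{t-1}+K_t\big(y_t-\bar c(z_t^{\rm pr},u_t,\hat d_{t-1})\big).
\end{aligned}\tag{6}$$
Here $H_t=\nabla_d\bar c-\nabla_x\bar c\,(\nabla_xh)^{-1}\nabla_dh$ is evaluated at $(z_t^{\rm pr},u_t,\hat d_{t-1})$. We set $\hat\theta_t=(\hat d_t,\underline u_t,\bar u_t)$.

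### C. Online power flow solver block

The solver takes one Newton step with sensitivity terms,
$$F(z,u',u,d',d)=z-(\nabla_xh)^{-1}\big(h+\nabla_uh\,(u'-u)+\nabla_dh\,(d'-d)\big),\tag{7}$$
where $h$ and its derivatives are evaluated at $(z,u,d)$. Let $\mathrm{sat}_t$ denote projection onto $\mathcal U_{\theta_t}$.

**Algorithm 1** (at time $t\ge1$)

1. Apply $u_t=\mathrm{sat}_t(u_{t-1}^+)$ and measure $y_t$.
2. Set $z_t^{\rm pr}=F(z_{t-1},u_t,u_{t-1},\hat d_{t-1},\hat d_{t-1})$.
3. Update $\hat d_t$ and $P_t$ by (6).
4. Set $z_t=F(z_t^{\rm pr},u_t,u_t,\hat d_t,\hat d_{t-1})$.
5. Set $p_t=p(u_t,z_t,\hat\theta_t)$ and $u_t^+=u_t+\alpha p_t$.

At $t=0$, the values $u_0\in\mathcal U_{\theta_0}$, $\hat d_0$ and $z_0$ are given, and only line 5 runs. The choice $\alpha=1$ is the single-step scheme simulated in [1].

### D. Probing block

This block is used only in Section IV-C. Let
$$J_k(u,d)=\big(\partial_u^mc(u,d)\big)_{|m|\le k},\qquad m\in\mathbb N^{n_u}.$$
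Applying the operators $\partial_{u_i}-((\nabla_xh)^{-1}\partial_{u_i}h)^T\nabla_x$ to $\bar c$ gives a smooth function $\bar J_k(x,u,d)$ that equals $J_k(u,d)$ at $x=\chi(u,d)$. In the spirit of [12], [13], we feed $J_k$ to the filter as a virtual measurement. We complete it with pseudo-measurements $A\bar d_t$, where $\bar d_t$ is a load forecast and $A\in\mathbb R^{n_a\times n_d}$.

Fix an amplitude $r\in(0,1]$ and points $\pi_m=\pi_0+\varpi m$, with $\varpi>0$ and $|m|\le k$, that lie in every $\mathcal U_\theta$. Time is divided into cycles of $M=\binom{n_u+k}{k}$ samples.

**Algorithm 2** (cycle $j$, starting at $t=jM$)

1. Set the nominal input $v_j=\mathrm{sat}_{jM}(v_{j-1}^+)$, with $v_0\in\mathcal U_{\theta_0}$ given.
2. For each $m$, apply $u_t=\mathrm{sat}_t((1-r)v_j+r\pi_m)$ for one sample and record the output $y^{(m)}$.
3. Form the finite differences
$$Y_m=(r\varpi)^{-|m|}\sum_{m'\le m}(-1)^{|m-m'|}\binom m{m'}y^{(m')}.$$
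4. Run lines 2–5 of Algorithm 1 (only line 5 if $j=0$) with input $v_j$ and the limits of time $jM$. Use the measurement $((Y_m)_m,A\bar d_{jM})$ and the sensor model $(\bar J_k,Ad)$.

For $k=0$ we take $r=0$ and $r^0=1$. Algorithm 2 is then Algorithm 1 with pseudo-measurements.

## IV. Convergence and Stability Analysis

We use the standard comparison classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ [16].

### A. Convergence of estimation and power flow

**Assumption 2** (Slater condition). For every $\theta\in\Theta$ and $u\in\mathcal U_\theta$ there is $w\in\mathcal U_\theta$ with $g(u,d)+\nabla_ug(u,d)(w-u)<0$.

This follows from the feasibility and LICQ conditions of [1, Ass. 2]. Unlike LICQ, it allows repeated constraints, constraints through a vertex of the box, and inputs with $\underline u_i=\bar u_i$.

**Assumption 3** (Observable loads). The matrix $\nabla_dc$ has full column rank on $\mathcal U\times\mathcal D$.

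We combine the errors of the two inner layers as follows:
$$a_t=\|\hat d_t-d_t\|_{P_t^{-1}},\qquad q_t=\|z_t-\chi(u_t,\hat d_t)\|,\qquad b_t=a_t+\kappa\sqrt{q_t}.$$

**Proposition 1.** Under Assumptions 1–3, there are $\kappa,R_1,C>0$ and $\rho\in(0,1)$, independent of $\alpha$, with the following property. As long as $b_t$, $\epsilon_{t+1}$ and $\alpha\|p_t\|$ are at most $R_1$, Algorithm 1 is well defined, $P_t$ and $P_t^{-1}$ are uniformly bounded, and
$$b_{t+1}\le\rho b_t+C\big(\epsilon_{t+1}+\alpha^2\|p_t\|^2\big).\tag{8}$$

*Proof.* See Appendix B. ∎

The square root in $b_t$ is what lets us drop LICQ. Under Assumption 2 we only have a Hölder bound of order $1/2$ for the dependence of (5) on $x$. The quadratic accuracy of the two Newton steps compensates for this loss, and the control step still enters (8) squared.

### B. Convergence of Online Feedback Optimization

Let $\mathcal L=f+\lambda^Tg$. For exponential rates we use the strong second-order condition of [17].

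**Assumption 4** (Regular optimizer). There is a Lipschitz map $u^*$ on $\Theta$ such that $u^*(\theta)$ is a stationary point of (2). For each of its multipliers $\lambda$, we have $w^T\nabla^2_{uu}\mathcal L\,w>0$ whenever $w\neq0$ and
$$\lambda_i\nabla_ug_i\,w=0,\qquad(\nabla_u\mathcal L)_jw_j=0\qquad\text{for all }i,j.\tag{9}$$

Under Assumption 2, the pairs $(\theta,\lambda)$ form a compact set (see Lemma 1 and its proof), and (9) is a closed condition. Hence there are $\mu,\Gamma>0$ such that, for all these pairs, $\|\nabla^2_{uu}\mathcal L\|\le\Gamma$ and $w^T\nabla^2_{uu}\mathcal L\,w\ge\mu\|w\|^2$ under (9). Define
$$\eta_0=4\Gamma+\frac{9\Gamma^2}{2\mu},\qquad E_t=\|u_t-u^*(\theta_t)\|+\|\hat d_t-d_t\|+\sqrt{q_t}.$$

**Theorem 1** (Local tracking of the true optimizer). Let Assumptions 1–4 hold, and let $\eta>\eta_0$ and $\alpha\in(0,1]$. There are $R,L>0$ and $\xi\in(0,1)$ such that, if $E_0\le R$ and $\epsilon_t\le R$ for all $t$, then Algorithm 1 is well defined and
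$$E_t\le L\xi^tE_0+L\max_{1\le j\le t}\xi^{t-j}\epsilon_j.\tag{10}$$
Assumption 3 is needed only on $\mathcal U'\times\mathcal D$, where $\mathcal U'$ is a compact neighborhood of $u^*(\Theta)$ in $\mathcal U$.

**Theorem 2** (Global tracking of the true optimizer). Let Assumptions 1–3 hold, and let (2) have a unique stationary point $u^*(\theta)$ for each $\theta\in\Theta$. There is $\bar\alpha>0$ such that, for each $\alpha\in(0,\bar\alpha]$, there is $R>0$ with the following property. For every $u_0\in\mathcal U_{\theta_0}$, if $b_0\le R$ and $\epsilon_t\le R$ for all $t$, then Algorithm 1 is well defined and:

1. $E_t\le\beta(E_0,t)+\gamma(\max_{1\le j\le t}\epsilon_j)$, for fixed $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$;
2. if also Assumption 4 holds and $\eta>\eta_0$, then (10) holds for fixed $L>0$ and $\xi\in(0,1)$.

*Proof.* See Appendix C for both theorems. ∎

Apart from the initial error, the right-hand sides contain only exogenous signals. Moreover, (10) shows that the asymptotic power flow error is quadratic in $\sup_t\epsilon_t$. Uniqueness is no stronger than the hypothesis of [1, Thm. 2]: if all stationary points are isolated strict local minima, there is only one (Appendix C).

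**Remark 1** (Arbitrary estimators). Replace line 3 of Algorithm 1 by any sequence $\hat d_t\in\mathcal D$. Both theorems then hold without Assumption 3, with $\hat\theta_t$ in place of $\theta_t$ and $\nu_t=0$. Indeed, the proofs apply with $a_t\equiv0$. This gives bounds of the form in [1] without LICQ, without substeps, and without the power flow term. The single Newton step is the reason for the restriction $\epsilon_t\le R$ in Theorem 2, which [1, Thm. 2] does not impose.

**Remark 2** (Two necessary qualifications). The statements in [1] use neither damping nor a second-order condition. Both need qualification, as examples with $x=u$ and constant data show.

First, for $f(u)=u^4$ with inactive constraints, the iteration $u^+=u-4u^3/\eta$ is not exponentially convergent.

Second, take $f(u)=u^2/2$ on $[-4,4]$, with the constraints $-1\le\phi(u)\le1$. Let $\phi$ be smooth, odd, concave on $[0,\infty)$, and equal to $u+2$ for $u\ge1$. Then $\phi'\ge1$ and $|\phi(u)-u\phi'(u)|\le2$. Every linearized feasible set is therefore a nondegenerate subinterval of $[-3,3]$, and LICQ holds. The only stationary point is the strict minimum $u=0$. Yet for $\alpha=1$ and any $B\ge1$, the iteration maps $1\mapsto-1\mapsto1$. A large $B$ thus cannot replace damping.

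### C. Convergence with scarce measurements

Pseudo-measurements can always enforce Assumption 3, but their error then enters (10) through $\nu_t$ and leaves an offset in the bound. We now determine when this offset can be removed.

**Definition 1.** The optimizer is *observable of order $k$* at $\theta$, where $d\in\operatorname{int}\mathcal D$, if for every $w\in\ker\nabla_dJ_k(u^*(\theta),d)$,
$$u^*(d+sw,\underline u,\bar u)=u^*(\theta)+o(s)\quad\text{as }s\downarrow0.$$

Load changes that are invisible at the optimum may exist, provided they do not move the optimum to first order.

**Assumption 5.** On $\mathcal U\times\mathcal D$, the matrix $\nabla_dJ_k$ has rank $n_d-n_a$, and $A$ is injective on its kernel. The optimizer is observable of order $k$ whenever $d\in\operatorname{int}\mathcal D$. If $k\ge1$, the boxes $\mathcal U_\theta$ contain a common cube with nonempty interior.

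If $\nabla_dJ_k$ has full column rank, the first two conditions hold with $n_a=0$.

**Theorem 3** (Tracking with unobservable loads). Take the setting of Theorem 1 (local case) or of Theorem 2, part 2 (global case), with Assumption 5 in place of Assumption 3. In the local case, the rank conditions are needed only on $\mathcal U'\times\mathcal D$. There are $R,L>0$ and $\xi\in(0,1)$, independent of $r$ and $\epsilon$, with the following property. Suppose that

- $\|\bar d_t-d_t\|\le R$ and $\epsilon_t+\|\bar d_t-\bar d_{t-1}\|\le\epsilon$ for all $t$, with $r+\epsilon r^{-k}\le R$;
- $\hat d_0=\bar d_0$ and $\|z_0-\chi(v_0,\hat d_0)\|\le R$;
- in the local case, $\|v_0-u^*(\theta_0)\|\le R$.

Then the inputs applied by Algorithm 2, probing included, satisfy
$$\|u_t-u^*(\theta_t)\|\le L\big(\xi^t+r+\epsilon r^{-k}\big).\tag{11}$$
The asymptotic error is thus $O(\epsilon^{1/(k+1)})$, with $r=\epsilon^{1/(k+1)}$ if $k\ge1$ and without probing if $k=0$.

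*Proof.* See Appendix D. ∎

The forecast error does not appear in (11), although it may stay of size $R$ forever. The next result shows that the exponent is forced by the available information. It covers every deterministic controller that chooses $u_t$ from past measurements, even one that knows the model, $\epsilon$ and $d_0$ and has unlimited computing power.

**Theorem 4** (Lower bound). Let Assumptions 1 and 4 hold, and keep the limits and the forecast constant. Let $k\ge1$, $d^0\in\operatorname{int}\mathcal D$ and $u^0=u^*(d^0)$. Suppose that $\nabla_dc$ and $\nabla_dJ_{k-1}$ have constant rank near $(u^0,d^0)$, and that some $w\in\ker\nabla_dJ_{k-1}(u^0,d^0)$ satisfies
$$\liminf_{s\downarrow0}\|u^*(d^0+sw)-u^0\|/s>0.$$
Then there are $\ell,C>0$ such that, for all small $\epsilon>0$ and every deterministic causal controller, some load sequence with
$$d_0=d^0,\qquad\|d_t-d_{t-1}\|\le\epsilon,\qquad\|d_t-d^0\|\le C\epsilon^{1/(k+1)}$$
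gives, with noiseless measurements,
$$\limsup_{t\to\infty}\|u_t-u^*(d_t)\|\ge\ell\,\epsilon^{1/(k+1)}.$$

To compare the two bounds, keep the limits constant and define
$$\mathcal E_\varrho(\epsilon)=\inf\ \limsup_{t\to\infty}\ \sup\ \|u_t-u^*(d_t)\|.$$
The infimum is over deterministic causal controllers. The supremum is over signals with $\|d_j-d^0\|\le\varrho$ and $\epsilon_j\le\epsilon$ for all $j$.

**Corollary 1** (Optimal exponent). Let Assumptions 1, 2 and 4 hold with constant limits $\underline u<\bar u$, and let $d^0\in\operatorname{int}\mathcal D$. Suppose that $u^*$ is directionally differentiable and is not constant on any neighborhood of $d^0$. Suppose also that each $\nabla_dJ_k$ has constant rank near $(u^*(d^0),d^0)$. Let $k^*$ be the least $k$ such that the optimizer is observable of order $k$ throughout a neighborhood of $d^0$. Then, for each sufficiently small $\varrho>0$, there are $\ell,L>0$ with
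$$\ell\,\epsilon^{1/(k^*+1)}\le\mathcal E_\varrho(\epsilon)\le L\,\epsilon^{1/(k^*+1)}\quad\text{for all small }\epsilon>0,$$
and Algorithm 2 attains the upper bound. If no such $k$ exists, then $\mathcal E_\varrho(\epsilon)/\epsilon^a\to\infty$ as $\epsilon\downarrow0$ for every $a>0$.

*Proof.* See Appendix E for both results. ∎

**Remark 3** (Measured constraints). If $g$ is part of $c$, as is usual in OFO, then $k^*\le1$ in Corollary 1. Indeed, each kernel vector of $\nabla_dJ_1$ is tangent to a curve of loads on which $J_1(u^*(d),\cdot)$ is constant. Along this curve $u^*(d)$ remains stationary, so locally it remains the optimizer by Lemma 2. The optimal error is therefore of order $\epsilon$ or $\sqrt\epsilon$, however many loads are unmetered.

## V. Test Case

We evaluate the exponent analytically for a feeder with one inverter and one sensor.

### A. Settings

Buses $1,\dots,n$, with $n\ge2$, form a line with unit resistances behind a slack bus at voltage $1$. There is no reactive power. Bus $i$ has an unknown injection $d_i$, and $\mathcal D$ is a small ball around $0$. The input $u\in[0,\bar u]$ and the only sensor, $c=U_n$, are at bus $n$. The voltages satisfy
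$$U_j=1+\sum_{i=1}^n\min(i,j)\frac{d_i}{U_i}+j\frac{u}{U_n}.$$
At $d=0$ we have $U_j=1+jI$, where the current $I\in[0,\bar I]$ solves $u=I(1+nI)$. We minimize $\frac12(u-\bar u)^2$ subject to $U_{i_0}\le1+i_0\bar I/2$, with $i_0\in\{1,n\}$.

At $d=0$, the constraint linearized at any $u$ and evaluated at input $0$ equals
$$i_0\Big(\frac{nI^2}{1+2nI}-\frac{\bar I}2\Big)<0.$$
Hence Assumption 2 holds for small $\mathcal D$. Since $\partial_uU_{i_0}>0$, the only stationary point is the one where the voltage limit is active. It is smooth in $d$ and has a positive multiplier, so (9) forces $w=0$ and Assumption 4 holds.

### B. Results

Let a dot denote the derivative at $d=0$ in a load direction $w$, and let $\omega_i=i/(1+iI)$. The $\omega_i$ are distinct and positive, and
$$\dot U_n=\frac{1+nI}{1+2nI}\sum_iw_i\omega_i.$$
Since $\partial_I\omega_i=-\omega_i^2$, we have $w\in\ker\nabla_dJ_k$ exactly when $\sum_iw_i\omega_i^m=0$ for $m=1,\dots,k+1$. By the Vandermonde determinant, $\nabla_dJ_k$ has rank $\min(k+1,n)$. This rank is maximal, so it persists for small $d$.

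*Limit at the metered bus ($i_0=n$).* The equation $\nabla_dU_n\,w=0$ implies $\nabla u^*w=0$, so $k^*=0$. With pseudo-measurements of $d_1,\dots,d_{n-1}$, the damped Algorithm 1 achieves error $O(\epsilon)$, even though $n-1$ load directions are invisible to it.

*Limit at the first bus ($i_0=1$).* Take $w\ne0$ in $\ker\nabla_dJ_{n-2}$ at $d=0$. Using $\dot U_n=0$ and $1/U_i=1-I\omega_i$, we get $\dot U_1=\sum_iw_i$. This is nonzero, again by the Vandermonde determinant. Hence $\nabla u^*w\ne0$ and $k^*=n-1$. The damped Algorithm 2 achieves $O(\epsilon^{1/n})$ from any initial set-point, and no deterministic causal controller achieves a better order.

## VI. Conclusions and Outlook

For small variation and noise and a good initial estimate, the cross-layer controller with observable loads tracks a regular AC-OPF solution of the true grid. It needs neither LICQ nor power flow substeps. With scarce sensors and constant ranks, the optimal error is determined by the order to which the optimizer is observable.

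Our radii and gains come from compactness arguments and may be conservative. Global initialization of the estimator, changes of rank, and stochastic loads remain to be treated.

## Appendix A: Properties of the Quadratic Program

Throughout, $C$ denotes constants that depend only on the problem data and the tuning. Let $\mathcal Z=\{(u,\theta):\theta\in\Theta,\ u\in\mathcal U_\theta\}$ and $\bar p(u,\theta)=p(u,\chi(u,d),\theta)$. We work in the compact tube
$$\mathcal T=\{(x,u,d):(u,d)\in\mathcal U\times\mathcal D,\ \|x-\chi(u,d)\|\le R_0\},$$
where $R_0>0$ is small. Part (c) of the next lemma is the classical merit function argument [18].

**Lemma 1.** Under Assumptions 1 and 2, for small $R_0$, the following hold on $\mathcal Z$.

(a) For $(x,u,d)\in\mathcal T$, problem (5) has a unique solution. Its multipliers satisfy $\|\lambda\|_1\le\Lambda$ for a fixed $\Lambda$, and
$$\|p(u,x,\theta)-\bar p(u,\theta)\|\le C\|x-\chi(u,d)\|^{1/2}.$$

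(b) The map $\bar p$ is continuous and vanishes exactly at the stationary points of (2).

(c) Let $g^+=\max(0,\max_ig_i)$ and $V=f+\zeta g^+$, with $\zeta\ge\Lambda$. For all $\alpha\in(0,1]$, with $C$ independent of $\alpha$,
$$V(u+\alpha\bar p,\theta)\le V(u,\theta)-(\alpha\eta-C\alpha^2)\|\bar p\|^2.\tag{12}$$

*Proof.* (a) The function $\min_{w\in\mathcal U_\theta}\max_i[g_i+\nabla_ug_i(w-u)]$ is continuous and negative on the compact set $\mathcal Z$. Also, $\|G_x(p)-G_\chi(p)\|_\infty\le C\|x-\chi\|$ whenever $u+p\in\mathcal U$. So for small $R_0$, every problem (5) has a feasible point with all components of $G_x$ at most $-\varsigma$, for a fixed $\varsigma>0$.

Let $\varphi$ be the cost in (5). Strong convexity gives a unique solution $p$, and Slater's condition gives a multiplier $\lambda$. For every $p'$ with $u+p'\in\mathcal U_\theta$,
$$\varphi(p')+\lambda^TG_x(p')\ge\varphi(p)+\tfrac\eta2\|p'-p\|^2.\tag{13}$$
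Taking the Slater point for $p'$ bounds $\varsigma\|\lambda\|_1$. Now take $p'=\bar p$, and add the same inequality with $x$ and $\chi$ exchanged. This gives $\eta\|p-\bar p\|^2\le2\Lambda C\|x-\chi\|$.

(b) The boxes vary continuously with $\theta$, so the KKT conditions pass to limits. Bounded multipliers and uniqueness of $\bar p$ then give continuity. For $\bar p=0$, the KKT conditions of (5) are those of (2).

(c) Feasibility of $\bar p$ and Taylor's theorem give
$$g^+(u+\alpha\bar p,d)\le(1-\alpha)g^+(u,d)+C\alpha^2\|\bar p\|^2.$$
Testing the optimality condition with $p'=0$ and using complementarity gives
$$\nabla f^T\bar p\le-\bar p^TB\bar p-\lambda^T\nabla_ug\,\bar p=-\bar p^TB\bar p+\lambda^Tg\le-\eta\|\bar p\|^2+\Lambda g^+.$$
Expanding $f(u+\alpha\bar p)$ yields (12). ∎

Linear convergence without LICQ is known for static problems [19]. We need a contraction in norm that is uniform in $\theta$.

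**Lemma 2.** Let Assumptions 1, 2 and 4 hold, and let $\eta>\eta_0$. Write $e=u-u^*(\theta)$ and $B_*=B(u^*(\theta))$. There are $R_2,\ell_2>0$ such that, for $(u,\theta)\in\mathcal Z$ with $\|e\|\le R_2$,
$$-\bar p^TB_*e\ge\tfrac12\|\bar p\|_{B_*}^2+\ell_2\|e\|^2.\tag{14}$$
Consequently $\|\bar p\|\le C\|e\|$, and $\|e+\alpha\bar p\|^2_{B_*}\le\|e\|_{B_*}^2-2\alpha\ell_2\|e\|^2$ for all $\alpha\in(0,1]$.

*Proof.* Suppose that (14) fails. Then there is a sequence in $\mathcal Z$, whose index we omit, with $0\ne e\to0$ and
$$-p^TB_*e\le\tfrac12\|p\|_{B_*}^2+o(\|e\|^2),\qquad p=\bar p(u,\theta).$$
By uniform continuity, $p\to0$. Set $\tau=\|e\|+\|p\|$ and $e^+=e+p$. Omitting the argument $d$, the two KKT systems read
$$\nabla f(u)+B(u)p+\nabla g(u)^T\lambda^++n^+=0,\qquad\nabla f(u^*)+\nabla g(u^*)^T\lambda^*+n^*=0.$$
Here $n^+$ and $n^*$ are normal to the box at $u+p$ and $u^*$. The slacks $s^+=-g(u)-\nabla g(u)p$ and $s^*=-g(u^*)$ are nonnegative, and complementary to $\lambda^+$ and $\lambda^*$ respectively. With Hessians at $u^*$, Taylor's theorem gives
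$$\begin{aligned}
\nabla g(u)e^+&=s^*-s^++\tfrac12\nabla^2g[e,e]+o(\tau^2),\\
\nabla g(u^*)e^+&=s^*-s^+-\tfrac12\nabla^2g[e,e]-\nabla^2g[e,p]+o(\tau^2).
\end{aligned}\tag{15}$$
Subtract the KKT equations, multiply by $e^+$, and use (15). With $\bar\lambda=(\lambda^++\lambda^*)/2$, we obtain
$$-p^TB_*e=\|p\|_{B_*}^2+Q+\Xi+o(\tau^2),$$
where
$$\begin{aligned}
Q&=e^T\nabla^2_{uu}\mathcal L(\bar\lambda)e+e^T\nabla^2_{uu}\mathcal L(\lambda^*)p,\\
\Xi&=(\lambda^+)^Ts^*+(\lambda^*)^Ts^++\sum_jn_j^+e_j^++\sum_j(-n_j^*e_j^+).
\end{aligned}$$
Every scalar summand of $\Xi$ is nonnegative. Our supposition becomes
$$\tfrac12\|p\|_{B_*}^2+Q+\Xi\le o(\tau^2).\tag{16}$$
Since $Q=O(\tau^2)$, every summand of $\Xi$ is $O(\tau^2)$.

Pass to a subsequence along which $\theta,\lambda^+,\lambda^*$ converge and $(e^+,p)/\tau\to(w,\hat p)\ne0$. The limits of $\lambda^+$ and $\lambda^*$ are multipliers of the limit problem. So is the limit of $\bar\lambda$, with normal vector $\bar n=\lim(n^++n^*)/2$.

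If $\lim\bar\lambda_i>0$, then one of $s_i^+,s_i^*$ is zero and the other is $O(\tau^2)$. Then (15) gives $\nabla g_i\,w=0$. If $\bar n_j\ne0$, then $e_j^+=O(\tau^2)$, so $w_j=0$. Thus $w$ satisfies (9) for the limit of $\bar\lambda$.

Divide (16) by $\tau^2$, drop $\Xi$, and use $e/\tau\to w-\hat p$. In the limit,
$$\big(\tfrac\eta2-2\Gamma\big)\|\hat p\|^2-3\Gamma\|w\|\|\hat p\|+\mu\|w\|^2\le0.$$
This quadratic form is positive definite for $\eta>\eta_0$, a contradiction. The two consequences follow from (14) by the Cauchy–Schwarz inequality and by expanding the square. ∎

## Appendix B: Proof of Prop. 1

*Power flow.* Let $(z,u,d)\in\mathcal T$ and $(u',d')\in\mathcal U\times\mathcal D$. Expand $h(\chi(u',d'),u',d')=0$ around $(z,u,d)$ and compare with (7). Since $\chi$ is Lipschitz,
$$\|F(z,u',u,d',d)-\chi(u',d')\|\le C\big(\|z-\chi(u,d)\|+\|u'-u\|+\|d'-d\|\big)^2.\tag{17}$$
As $u_t^+\in\mathcal U_{\theta_t}$, saturation moves it by at most $C\epsilon_{t+1}$. Hence $q^{\rm pr}:=\|z^{\rm pr}_{t+1}-\chi(u_{t+1},\hat d_t)\|$ satisfies
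$$q^{\rm pr}\le C\big(q_t^2+\epsilon_{t+1}^2+\alpha^2\|p_t\|^2\big).\tag{18}$$

*Estimation.* We use the covariance-weighted norm, as in [20]. For small $R_0$, Assumption 3 bounds the smallest singular value of $H_t$ away from zero. Then (6) gives
$$H_t^T\Sigma_\nu^{-1}H_t\preceq P_t^{-1}\preceq\Sigma_\omega^{-1}+H_t^T\Sigma_\nu^{-1}H_t.$$
So $P_t$, $P_t^{-1}$ and $K_t$ are uniformly bounded. With $P^-=P_t+\Sigma_\omega$, it follows that $(P^-)^{-1}\preceq\rho_0^2P_t^{-1}$ for a fixed $\rho_0<1$. Moreover $I-K_{t+1}H_{t+1}=P_{t+1}(P^-)^{-1}$ and $P_{t+1}\preceq P^-$. Therefore, for every $w$,
$$\|(I-K_{t+1}H_{t+1})w\|_{P_{t+1}^{-1}}\le\|w\|_{(P^-)^{-1}}\le\rho_0\|w\|_{P_t^{-1}}.$$
The innovation in (6) equals $H_{t+1}(d_{t+1}-\hat d_t)$, up to an error of norm at most $\|\nu_{t+1}\|+C(q^{\rm pr}+\|d_{t+1}-\hat d_t\|^2)$. Hence
$$a_{t+1}\le\rho_0a_t+C\big(a_t^2+q^{\rm pr}+\epsilon_{t+1}\big).\tag{19}$$

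*Combination.* We have $\|\hat d_{t+1}-\hat d_t\|\le C(a_t+a_{t+1}+\epsilon_{t+1})$. Applying (17) to line 4 and using (19) gives
$$\sqrt{q_{t+1}}\le C_1\big(a_t+q^{\rm pr}+\epsilon_{t+1}\big).$$
Set $\kappa=(1-\rho_0)/(2C_1)$. Together with (18) and (19), this yields
$$b_{t+1}\le\tfrac{1+\rho_0}2a_t+C(a_t^2+q_t^2)+C\big(\epsilon_{t+1}+\alpha^2\|p_t\|^2\big).$$
For small $R_1$, this is (8) with $\rho=(3+\rho_0)/4$. The same estimates keep $\hat d_t,\hat d_{t+1}$ in $\mathcal D$ and all evaluation points in $\mathcal T$. Each step is thus well defined, by Assumption 1 and Lemma 1. ∎

## Appendix C: Proof of Thm. 1 and 2

Both proofs use a weighted sum of errors, as is common for coupled system and optimizer dynamics [21]. Let $\bar p_t=\bar p(u_t,\hat\theta_t)$. Whenever Proposition 1 applies, Lemma 1(a) gives $\|p_t-\bar p_t\|\le Cb_t$. Hence, with $C$ independent of $\alpha$,
$$\|u_{t+1}-u_t-\alpha\bar p_t\|+\|\hat\theta_{t+1}-\hat\theta_t\|\le C(b_t+b_{t+1}+\epsilon_{t+1}).\tag{20}$$

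### A. Thm. 1: Local tracking

Let $B_t=B(u^*(\hat\theta_t))$ and $s_t=\|u_t-u^*(\hat\theta_t)\|_{B_t}$. Suppose that $s_t$, $b_t$ and $\epsilon_{t+1}$ are sufficiently small. Lemma 2 gives $\|p_t\|\le C(s_t+b_t)$. So $u_{t+1}\in\mathcal U'$, and the proof of Proposition 1 uses Assumption 3 only there. We obtain
$$b_{t+1}\le\rho b_t+C\epsilon_{t+1}+C(s_t+b_t)^2.$$
By Lemma 2, (20) and the Lipschitz continuity of $u^*$, there is $\rho_1<1$ with
$$\|u_{t+1}-u^*(\hat\theta_{t+1})\|_{B_t}\le\rho_1s_t+C(b_t+b_{t+1}+\epsilon_{t+1}).$$
The ratio of the norms defined by $B_{t+1}$ and $B_t$ tends uniformly to $1$ as $\hat\theta_{t+1}-\hat\theta_t\to0$. Hence, for some $\rho_2<1$,
$$s_{t+1}\le\rho_2s_t+C_2(b_t+b_{t+1}+\epsilon_{t+1}).$$
Set $S_t=s_t+4C_2b_t/(1-\rho)$. Then
$$S_{t+1}\le\max\big(\rho_2,\tfrac{1+\rho}2\big)S_t+CS_t^2+C\epsilon_{t+1}.$$
So there are $R_3>0$ and $\xi<1$ such that $S_{t+1}\le\xi^2S_t+C\epsilon_{t+1}$ whenever $S_t,\epsilon_{t+1}\le R_3$. For small $R$, induction gives $S_t\le R_3$ for all $t$, and
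$$S_t\le\xi^{2t}S_0+\frac C{1-\xi}\max_{1\le j\le t}\xi^{t-j}\epsilon_j.$$
Since $u^*$ is Lipschitz, $S_t$ and $E_t$ are equivalent up to constant factors. This proves (10). ∎

### B. Thm. 2: Global tracking

Let $W(u,\theta)=V(u,\theta)-\min_{\mathcal U_\theta}V(\cdot,\theta)$, which is Lipschitz on $\mathcal Z$. By (12), every minimizer of $V$ is stationary. Thus $W$ vanishes exactly on the graph of $u^*$. This graph is compact, so $u^*$ is continuous.

We have $\|p_t\|\le\operatorname{diam}\mathcal U$. For small $\bar\alpha$ and $R$, (8) therefore keeps $b_t\le R_1$ for all $t$, whatever $u_0$ is. Using $\|p_t\|^2\le2\|\bar p_t\|^2+Cb_t^2$ and reducing $\bar\alpha$, we get
$$b_{t+1}\le\rho'b_t+C\big(\epsilon_{t+1}+\alpha^2\|\bar p_t\|^2\big),\qquad\rho'=\tfrac{1+\rho}2.$$
For $W_t=W(u_t,\hat\theta_t)$, inequalities (12) and (20) give
$$W_{t+1}\le W_t-(\alpha\eta-C\alpha^2)\|\bar p_t\|^2+C_3(b_t+b_{t+1}+\epsilon_{t+1}).$$
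Set $S_t=W_t+(2C_3+1)b_t/(1-\rho')$. None of these constants depends on $\alpha$. Hence, for small $\bar\alpha$,
$$S_{t+1}\le S_t-\Big(\frac{\alpha\eta}2\|\bar p_t\|^2+b_t\Big)+C_4\epsilon_{t+1}.\tag{21}$$

*Part 1.* View $S$, the bracket in (21), and $\|u-u^*(\theta)\|+b$ as functions on the compact set $\mathcal Z\times[0,R_1]$. They are continuous and nonnegative, with the same zero set. Each is therefore bounded by a $\mathcal K_\infty$ function of each of the others.

In particular, the bracket is at least $\psi(S_t)$ for some $\psi\in\mathcal K_\infty$. Replacing $\psi(s)$ by $\min_{0\le s'\le s}(\psi(s')+s-s')$, we may take $\psi$ to be 1-Lipschitz. Then $\mathrm{id}-\psi$ is nondecreasing, and induction in (21) gives
$$S_t\le\max\Big\{(\mathrm{id}-\psi/2)^t(S_0),\ \psi^{-1}\big(2C_4\max_{j\le t}\epsilon_j\big)\Big\},$$
where the power denotes iteration. The first term is of class $\mathcal{KL}$. By uniform continuity of $u^*$, the quantities $E_t$ and $\|u_t-u^*(\hat\theta_t)\|+b_t$ bound each other through $\mathcal K$ functions. This proves part 1.

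*Part 2.* Let $R_{\rm loc}$ be the radius in Theorem 1. The constants of that theorem depend on the covariance only through its uniform bounds, so it can be applied from any starting time. Take $R\le R_{\rm loc}$. If $E_0\le R_{\rm loc}$, apply it from time $0$.

Otherwise, reduce $R$ so that $\gamma(R)\le R_{\rm loc}/2$. Since $E_0$ is bounded, part 1 gives a fixed $t_0$ with $E_{t_0}\le R_{\rm loc}<E_0$. Apply Theorem 1 from $t_0$. For $t\le t_0$ we have $E_t\le C\le CE_0/R_{\rm loc}$. Enlarging $L$ proves (10). ∎

### C. Uniqueness under the hypothesis of [1]

Let Assumptions 1 and 2 hold, fix $\theta$, and suppose that all stationary points are isolated strict local minima. By compactness there are finitely many.

At an infeasible point, the Slater direction decreases $g^+$ at rate at least $\varsigma$. For a small fixed $\delta>0$, any minimizer $u'$ of $g^+(u',d)+\delta\|u'-u\|$ over $\mathcal U_\theta$ is therefore feasible, and $\|u'-u\|\le g^+(u,d)/\delta$. For large $\zeta$ this gives $V(u,\theta)\ge f(u')+g^+(u,d)$. So each stationary point is a strict local minimizer of $V$.

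For small $\alpha$, (12) shows that each stationary point is asymptotically stable for the continuous map $u\mapsto u+\alpha\bar p$. It also shows that $\bar p\to0$ along every orbit, so every orbit converges to one of these points. Their basins are disjoint, relatively open, and cover the connected box. Hence there is only one. ∎

## Appendix D: Proof of Thm. 3

We construct a fictitious load that agrees exactly with both $J_k$ and the pseudo-measurements, and we apply (10) to it. Let $\epsilon'=r+\epsilon r^{-k}\ge\epsilon$. Constants are independent of $R\le1$, $r$ and $\epsilon$.

*Step 1: Finite differences.* The point $(1-r)v_j+r\pi_m$ lies in $\mathcal U_{\theta_{jM}}$. Hence $y^{(m)}$ differs from $c((1-r)v_j+r\pi_m,d_{jM})$ by at most $C\epsilon$. With these exact values, $Y_m$ would be an average of $\partial_u^mc(\cdot,d_{jM})$ over points within $Cr$ of $v_j$. Thus
$$\|(Y_m)_m-J_k(v_j,d_{jM})\|\le C\epsilon'.\tag{22}$$

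*Step 2: The fictitious load.* By Assumption 5, there is a unique matrix $X(u,d)$ with $\nabla_dJ_k\,X=0$ and $AX=I$. It is a block of the pseudoinverse of the stacked matrix $[\nabla_dJ_k;A]$, which has full column rank, so it is Lipschitz. For $d=d_t$ and $\|\sigma\|\le\|A\|R$, solve
$$\dot\phi(s)=X(u,\phi(s))\sigma,\qquad\phi(0)=d,$$
and set $\Psi(u,d,\sigma)=\phi(1)$. If $n_a=0$, set $\Psi=d$. For small $R$, the solution stays within $CR\le R_{\mathcal D}/2$ of $d$. By construction,
$$J_k(u,\Psi)=J_k(u,d),\qquad A\Psi=Ad+\sigma.$$
Grönwall's inequality gives
$$\|\Psi(u,d,\sigma)-\Psi(u',d',\sigma')\|\le C\big(\|d-d'\|+\|\sigma-\sigma'\|+R\|u-u'\|\big).\tag{23}$$

Define $d_j'=\Psi(v_j,d_{jM},A(\bar d_{jM}-d_{jM}))$ and $\theta_j'=(d_j',\underline u_{jM},\bar u_{jM})$. By (22), the filter receives $(J_k(v_j,d_j'),Ad_j')+\nu_j'$, with $\|\nu_j'\|\le C\epsilon'$. So the cycles of Algorithm 2 form a run of Algorithm 1 for the data $\theta_j'$, with a sensor model that satisfies Assumption 3.

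*Step 3: The two optimizers are close.* Along the curve $\phi$ from $d_{jM}$ to $d_j'$, let $\omega(s)=u^*(\phi(s),\underline u_{jM},\bar u_{jM})$. This function is Lipschitz.

The vector $X(\omega(s),\phi(s))\sigma$ lies in $\ker\nabla_dJ_k(\omega(s),\phi(s))$, so by Definition 1 the optimizer has zero derivative along it. It differs from $\dot\phi(s)$ by at most $CR\|v_j-\omega(s)\|$. Hence $\|\dot\omega(s)\|\le CR\|v_j-\omega(s)\|$ almost everywhere. Grönwall's inequality, applied backward from $s=1$, gives
$$\|v_j-u^*(\theta_{jM})\|\le Ce_j,\qquad e_j:=\|v_j-u^*(\theta_j')\|.\tag{24}$$

*Step 4: Small gain.* Let $\Delta_j=\|\theta_j'-\theta_{j-1}'\|$. By (23) and the Lipschitz continuity of $u^*$,
$$\Delta_j\le C\epsilon+CR\|v_j-v_{j-1}\|\le C\epsilon+CR(e_j+e_{j-1}+\Delta_j).$$
For small $R$, it follows that
$$\Delta_j+\|\nu_j'\|\le C\epsilon'+CR(e_j+e_{j-1})\le CR.$$
The initial estimation and power flow errors also tend to zero with $R$, as does $e_0$ in the local case. So (10) applies to the data $\theta_j'$, by induction over the cycles. In the local case, the bound at cycle $j-1$ places $v_j$ in $\mathcal U'$, where $X$ is defined.

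With $\bar e_j=\max_{i\le j}\xi^{j-i}e_i$, we obtain
$$e_i\le C\xi^i+C\epsilon'+CR\,\bar e_i.$$
Multiply by $\xi^{j-i}$, use $\xi^{j-i}\bar e_i\le\bar e_j$, and maximize over $i\le j$. If $CR\le1/2$, this gives $\bar e_j\le C(\xi^j+\epsilon')$.

Finally, during cycle $j$ we have $\|u_t-v_j\|+\|u^*(\theta_t)-u^*(\theta_{jM})\|\le C(r+\epsilon)$. Together with (24), this proves (11), with $\xi^{1/M}$ in place of $\xi$. ∎

## Appendix E: Proof of Thm. 4 and Cor. 1

### A. Thm. 4: Lower bound

We use an indistinguishability argument, in which small load fluctuations hide a slow movement of the optimizer.

By the constant rank theorem, there is a smooth curve $\phi(s)$ with $\phi(0)=d^0$ and $\dot\phi(0)=w$, along which $J_{k-1}(u^0,\cdot)$ is constant. Since $u^*$ is Lipschitz, there is $\ell_1>0$ such that $\|u^*(\phi(s))-u^0\|\ge\ell_1s$ for small $s\ge0$.

The function $u\mapsto c(u,\phi(s))-c(u,d^0)$ has vanishing derivatives of orders $0,\dots,k-1$ at $u^0$. Its derivatives of order $k$ are $O(s)$. Hence
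$$\|c(u,\phi(s))-c(u,d^0)\|\le Cs\|u-u^0\|^k.$$

The map $(u,d)\mapsto(u,c(u,d))$ also has constant rank near $(u^0,d^0)$, so in suitable smooth coordinates it is a linear projection. Replace the coordinates of $(u,\phi(s))$ that this projection retains by those of $(u,d^0)$. For $u$ near $u^0$ and small $s$, this yields a load $D(u,s)$ with
$$c(u,D(u,s))=c(u,d^0),\qquad\|D(u,s)-\phi(s)\|\le Cs\|u-u^0\|^k.\tag{25}$$

Let $\delta=\ell\epsilon^{1/(k+1)}$, where $\ell$ is chosen below. Let $u_t^0$ be the controller's inputs for $d_t\equiv d^0$ and zero noise. If $\limsup_t\|u_t^0-u^0\|\ge\delta$, we are done. Otherwise there is $t_0$ with $\|u_t^0-u^0\|\le\delta$ for all $t\ge t_0$.

Let $s_t$ increase from $s_{t_0}=0$ to $3\delta/\ell_1$ in finitely many steps and then stay constant. Choose the steps so small that $\|\phi(s_{t+1})-\phi(s_t)\|\le\epsilon/2$. Set $d_t=d^0$ for $t\le t_0$, and $d_t=D(u_t^0,s_t)$ afterwards. By (25),
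$$\|d_t-\phi(s_t)\|\le C\delta^{k+1}=C\ell^{k+1}\epsilon\le\epsilon/4$$
for a small $\ell$ that does not depend on the controller or on $\epsilon$. Thus $\|d_{t+1}-d_t\|\le\epsilon$ and $\|d_t-d^0\|\le C\epsilon^{1/(k+1)}$.

By (25) and induction, the controller receives the same measurements as before, so it again applies $u_t^0$. For large $t$,
$$\|u_t^0-u^*(d_t)\|\ge3\delta-\delta-C\epsilon\ge\delta.$$
The last inequality holds for small $\epsilon$ because $k\ge1$. ∎

### B. Cor. 1: Optimal exponent

*Upper bound.* Choose the rows of $A$ as a basis of $\ker\nabla_dJ_{k^*}(u^*(d^0),d^0)$. Shrink $\mathcal D$ to a small ball around $d^0$, and take $\mathcal U'$ small. Assumption 5 then holds on $\mathcal U'\times\mathcal D$. For small $\varrho$, apply the local case of Theorem 3 with $B=\eta I$, $\eta>\eta_0$, $\bar d_t\equiv d^0$, $v_0=u^*(d^0)$ and $z_0=\chi(v_0,d^0)$.

*Lower bound for $k^*\ge1$.* Observability of order $k^*-1$ fails at loads arbitrarily close to $d^0$. Choose one such load in the open ball of radius $\varrho$, close enough that the ranks are constant there. Some kernel direction then has a nonzero directional derivative, and Theorem 4 applies with $k=k^*$. If no finite $k^*$ exists, the same argument applies for every $k\ge1$, which proves the last claim.

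*Lower bound for $k^*=0$.* Choose two loads in the ball that have different optimizers. Divide the segment between them into $O(1/\epsilon)$ pieces of length at most $\epsilon$. On one piece, the optimizer changes by at least a fixed multiple of $\epsilon$. Let the load rest at one end of this piece until time $t-1$, and then either stay there or move to the other end. The controller applies the same $u_t$ in both cases, so in one of them its error is at least half that change. ∎
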